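# The Limits of Adapting the Representation Dimension: Distortion Profiles of Finite Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kratsios, Neuman and Pammer bound the Wasserstein error of an empirical measure on a $k$-point metric space by embedding the space in $\mathbb R^m$ and optimizing over $m$. What this method can deliver is governed by the optimal distortions $\tau_1\ge\tau_2\ge\cdots$. We construct subsets of integer grids on which raising the dimension from $a$ to $4a$ gains only a constant factor. Conversely, for $b>4a$ every space satisfies $\tau_b\lesssim(\log k)^6\tau_a^{2a/(b-2a)+o(1)}$, and our examples show that the exponent is optimal for even $b$. This determines all joint polynomial growth rates of $\tau_1,\tau_2,\tau_4,\tau_6,\dots$. We also prove that the distortion into Hilbert space is $O(\log(2\tau_1))$ regardless of $k$, which strengthens Bourgain's theorem. No such gain is possible from $\tau_2$.

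## I. Introduction

A model run on a digital computer has finitely many inputs and outputs. Its data space therefore embeds in every Euclidean space, and one may choose the dimension in which to analyze it. Kratsios, Neuman and Pammer [1] turn this freedom into learning guarantees: low dimensions give fast rates, and high dimensions give small constants. We ask how much can be gained by moving between dimensions.

*a) The adaptive bound:* Let $(X,d)$ have $k$ points, and let $\tau_m(X)$ be its least distortion in $\mathbb R^m$. Write $\mathbb P^N$ for the empirical measure of $N$ independent samples from $\mathbb P$, and $\mathcal W$ for the 1-Wasserstein distance. Applied with optimal embeddings, [1, Theorem 1] gives

$$\mathcal E_N(X):=\sup_{\mathbb P}\frac{\mathbb E\,\mathcal W(\mathbb P,\mathbb P^N)}{\operatorname{diam}X}\ \le\ \mathcal B_N(X):=\inf_{m\ge1}\tilde C_m\,\tau_m(X)\,\varrho_m(N).\tag{1}$$

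Here $\tilde C_m\ge1/3$ is explicit, $\varrho_1=N^{-1/2}$, $\varrho_2=(32+\log_2N)N^{-1/2}$, and $\varrho_m=N^{-1/m}$ for $m\ge3$. The same quantity governs the generalization bounds in [1, Theorem 2].

*b) The distortion profile:* The distortions are estimated in [1] mainly through $k$. However, a bound depending only on $k$ cannot beat the elementary estimate $\mathcal E_N\le\min\{1,\sqrt{k/N}\}$, whose order is attained when all distances are equal. Any gain must come from the *distortion profile* $(\tau_m(X))_{m\ge1}$ of the particular space. We therefore study which profiles exist.

**Informal Theorem** (The value of extra dimensions). *Suppose $X$ embeds in $\mathbb R^a$ with distortion $D\ge2$. The best distortion that can be guaranteed in $\mathbb R^b$ is of order*

$$\begin{cases}D&\text{if }a\le b\le4a,\\ D^{2a/(b-2a)}&\text{if }b>4a\text{ is even, up to a factor }D^{o(1)}(\log k)^6.\end{cases}$$

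*In Hilbert space, the best guarantee independent of $k$ is of order $\log D$ if $a=1$, and of order $D$ if $a\ge2$.*

### A. Summary of contributions

Theorem 1 computes the entire profile of a family of grid sets. Theorem 2 shows that these sets are extremal, and Corollary 1 deduces the characterization of profiles. Theorem 3 replaces the cardinality in Bourgain's theorem by the distortion into the line. On the statistical side, Corollary 2 shows that (1) can lose more than half of the true rate exponent, even with optimal embeddings.

### B. Outline of paper

Section II collects known tools, and Section III states the results. Sections IV and V give consequences for learning and for graphs. The theorems are proved in Section VI and the corollaries in the Appendix.

### C. Comparison with related work

*a) Fixed dimension:* Matoušek [2] showed that the worst value of $\tau_m$ over $k$-point spaces lies between the orders $k^{1/\lceil m/2\rceil}$ and $k^{2/m}\log^{3/2}k$; see also [3]. These bounds concern one dimension at a time. The topological lower bound in Theorem 1 is his argument. We add matching embeddings in all lower dimensions and the inequality between dimensions in Theorem 2. Localized random embeddings are familiar for doubling spaces [4], where the target dimension grows with the doubling constant. In Theorem 2 it stays fixed.

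*b) Refinements of Bourgain's theorem:* Measured descent [5] gives Hilbertian distortion $O(\sqrt{\log\lambda\cdot\log k})$ for doubling constant $\lambda$. Since $\lambda\lesssim\tau_1$, this gives $O(\sqrt{\log(2\tau_1)\log k})$, and Theorem 3 removes the dependence on $k$. Bounds independent of $k$ are known for graphs of small bandwidth, with distortion polynomial in the bandwidth [6], and for unions of sets with good terminal embeddings [7].

*c) Borrowed ideas:* Lemma 3 uses the random partitions of [8], analyzed as in [9]. Trading padding against the number of useful coordinates comes from [5]. Theorem 3(ii) is a variant of Laakso's example [10], with the usual proof of its lower bound [11]. The main new argument is Lemma 4.

## II. Preliminary

### A. Background and notation

The distortion of an injection $\varphi$ is $\operatorname{Lip}(\varphi)\operatorname{Lip}(\varphi^{-1})$. We write $\tau_\infty(X)$ for the least distortion into Hilbert space. Balls are closed, and $|E|$ is the Lebesgue measure of $E\subset\mathbb R$. Constants $c,C$ and those implicit in $\lesssim,\asymp$ may depend on fixed dimensions, unless called absolute.

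### B. Known results

**(F1)** Every $k$-point space has $\tau_\infty\lesssim\log k$ [12]. Constant-degree expanders have $\tau_\infty\gtrsim\log k$ [13].

**(F2)** Every $k$-point space has $\tau_1\le12k$ and $\tau_m\lesssim k^{2/m}\log^{3/2}k$ [2].

**(F3)** Every continuous map $S^b\to\mathbb R^b$ identifies two antipodal points (Borsuk–Ulam). Every continuous map from the $j$-skeleton of the $(2j+2)$-simplex to $\mathbb R^{2j}$ identifies points of two vertex-disjoint faces (van Kampen–Flores). See [14].

**(F4)** If $j>2$ and $X$ is covered by $C\varepsilon^{-j}$ balls of radius $\varepsilon\operatorname{diam}X$ for every $\varepsilon\le1$, then $\mathcal E_N(X)\le C'(C,j)N^{-1/j}$ [15].

We also use three classical facts. Lipschitz maps between subsets of Euclidean spaces extend with the same constant (Kirszbraun). A finite family of balls has a disjoint subfamily such that each original ball lies in the triple of a selected one (Vitali). For $w\ge0$ on $\mathbb R$, the union of the intervals on which $w$ has mean above $s$ has measure at most $2s^{-1}\int w$ (the maximal inequality).

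## III. Set-up and main results

### A. Results on fixed representation dimensions

**Theorem 1** (Grid sets with a known profile). *Let $b\ge1$ and $j=\lceil b/2\rceil$. For every integer $M\ge1$ there is $X_{b,M}\subset\mathbb Z^{b+1}$, of cardinality $\asymp M^j$ and diameter $\asymp M$, such that*

$$\tau_m(X_{b,M})\asymp M^{\max\{1,\;j/m-1\}}\quad(m\le b),\qquad\tau_m(X_{b,M})=1\quad(m>b).$$

For $b=4a$ this gives $\tau_a\asymp\tau_{4a}\asymp M$. For even $b>4a$ it gives $\tau_b\asymp\tau_a^{2a/(b-2a)}$. No space behaves substantially worse.

**Theorem 2** (Guaranteed gain beyond dimension $4a$). *Let $b>4a$ and $\eta>0$. Every metric space with $k\ge3$ points satisfies*

$$\tau_b(X)\le C_{a,b,\eta}\,(\log k)^6\,\tau_a(X)^{\frac{2a}{b-2a}+\eta}.$$

**Corollary 1** (Characterization of profiles). *Let $I$ be a finite set of dimensions, and let $\alpha_m\ge0$ for $m\in I$. Consider the conditions*

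$$\lceil b/2\rceil\,\alpha_b\le1,\qquad\alpha_a\ge\max\Big\{1,\frac{\lceil b/2\rceil}{a}-1\Big\}\,\alpha_b\qquad(a\le b\text{ in }I).\tag{2}$$

*(i) If (2) holds, then for every large $k$ some $k$-point subset of $\mathbb Z^{1+\max I}$ has $\tau_m\asymp k^{\alpha_m}$ for all $m\in I$.*

*(ii) If $I\subset\{1,2,4,6,\dots\}$ and a sequence of $k$-point metric spaces, with $k\to\infty$, has $\tau_m=k^{\alpha_m+o(1)}$ for all $m\in I$, then (2) holds.*

**Remark 1.** The threshold $4a$ is exact for every $a$. For odd $b>4a$ we do not determine the optimal exponent: the theorems place it between $2a/(b+1-2a)$ and $2a/(b-2a)$.

### B. A result independent of the cardinality

**Theorem 3** (The line and the plane).

*(i) There is an absolute constant $C$ such that every finite metric space satisfies*
$$\tau_\infty(X)\le C\log\big(2\tau_1(X)\big).$$

*(ii) For every integer $n\ge1$ there is a finite metric space with*
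$$n/2\le\tau_\infty(X)\le\tau_2(X)\le10n.$$

**Remark 2.** Since $\tau_1\le12k$, part (i) contains Bourgain's theorem, and expanders show that it is sharp. By the Johnson–Lindenstrauss lemma [16], the same bound holds for $\tau_m$ when $m\ge C\log k$. In this range, the distortion $O(\log k)$ of [1, Proposition 1] improves to $O(\log(2\tau_1))$. Part (ii) shows that some dependence on $k$ is necessary in Theorem 2 when $a\ge2$.

## IV. Ramifications on statistical learning

The next corollary says three things about (1). Its dependence on the distortion is optimal for $m\ge3$. It can nevertheless miss the true rate by a polynomial factor. Finally, no dimension $m\ge2$ can be dropped from the infimum.

**Corollary 2** (Limits of the adaptive bound).

*(i) For $m\ge3$ and $1\le\tau\le N^{1/m}$, some $X$ has $\tau_m(X)\lesssim\tau$ and $\mathcal E_N(X)\gtrsim\tau N^{-1/m}$.*

*(ii) For $j\ge3$ and $N\le M^{j/2}$,*
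$$\mathcal E_N(X_{2j,M})\lesssim N^{-1/j},\qquad\text{whereas}\qquad\mathcal B_N(X_{2j,M})\asymp N^{-1/(2j+1)}.$$

*(iii) Fix $m_0\ge2$. For every large $k$ there is a $k$-point grid set on which each $m\in\{2,\dots,m_0\}$ is the unique minimizer in (1) at $N=\lceil k^{2/m}\rceil$.*

## V. Application to graphs of linear growth

The proof of Theorem 3(i) uses only a measure with linear growth. It therefore also applies to graphs, such as long cycles, that embed badly in the line.

**Corollary 3.** *Let $G$ be a finite connected unweighted graph in which every ball of radius $r\ge1$ has at most $Dr$ vertices. Then $\tau_\infty(G)\le C\log(2D)$, with $C$ absolute. This order is optimal.*

In particular, unweighted graphs of bandwidth $w$ have Hilbertian distortion $O(\log(2w))$. The bound in [6] is polynomial in $w$, but it also controls the dimension independently of $k$, which ours does not.

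## VI. Proofs

### A. Proof of Theorem 1

**Lemma 1.** *There are $c>0$ and a finite union $P\subset\mathbb R^{b+1}$ of $j$-simplices with integer vertices such that every continuous map $P\to\mathbb R^b$ identifies two points at distance at least $c$.*

*Proof.* If $b=2j$, take all $j$-simplices spanned by $2j+3$ integer points on the moment curve in $\mathbb R^{2j+1}$. Any $2j+2$ of these points are affinely independent, so vertex-disjoint faces are disjoint. Apply van Kampen–Flores.

If $b=2j-1$, let $Y\subset\mathbb R^2$ consist of the segments from $0$ to $v_0=e_1$, $v_1=-e_1$ and $v_2=e_2$. Triangulate $P=Y^j$. With $\omega=e^{2\pi i/3}$, define
$$\theta(z)=\sum_{l=0}^2\big(\operatorname{Re}(z\omega^{-l})-|z|/2\big)_+v_l\qquad(z\in\mathbb C,\ |z|\le1).$$
The three coefficients are positive on disjoint open sectors of angle $2\pi/3$. Hence $\theta(z)\in Y$, and $\theta(z)\ne\theta(-z)$ for $z\ne0$.

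Applied coordinatewise, $\theta$ maps $S^{2j-1}\subset\mathbb C^j$ to $P$. By compactness, antipodal points have images at distance at least some $c>0$. Apply Borsuk–Ulam. ∎

**Lemma 2.** *Fix $n\ge0$ and $m\ge1$. There is a map $\psi:\{0,\dots,2^h-1\}^n\to[0,T]^m$ that does not decrease sup-norm distances, with $T\lesssim2^{h\max\{1,n/m\}}$.*

*Proof.* For $n\le m$, use the inclusion. Otherwise, list the $nh$ binary digits of $z$ in increasing order of significance. Cut the list into blocks $z^{(0)},z^{(1)},\ldots\in\{0,1\}^m$, padding with zeros. Put
$$\psi(z)=\sum_qw_qz^{(q)},\qquad w_q=g_q+\sum_{q'<q}w_{q'},\qquad g_q=2^{1+(q+1)m/n}.$$
If $q$ is the last block in which $z,z'$ differ, then
$$\|z-z'\|_\infty\le g_q\le\|\psi(z)-\psi(z')\|_\infty.$$
Since $m<n$, we have $\sum_{q'\le q}w_{q'}=\sum_{q'\le q}2^{q-q'}g_{q'}\lesssim2^q$. There are $\lceil nh/m\rceil$ blocks, which gives the bound on $T$. ∎

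*Proof of Theorem 1.* Set $X=X_{b,M}=MP\cap\mathbb Z^{b+1}$. For each simplex of $P$, the set $X$ contains all nonnegative integer combinations of its vertices with coefficient sum $M$. Thus $X$ is $C$-dense in $MP$. It is also 1-separated, so its cardinality and diameter are as stated.

*Lower bounds.* Let $m\le b$, and let $\varphi:X\to\mathbb R^m$ be non-contracting and $\tau$-Lipschitz. Its Kirszbraun extension identifies two points of $MP$ at distance at least $cM$. Passing to nearby points of $X$ gives $cM-2C\le2C\tau$, so $\tau\gtrsim M$. Comparing volumes gives $M^j\lesssim(\tau M)^m$, so $\tau\gtrsim M^{j/m-1}$.

*Upper bound.* By monotonicity in $m$, assume $m\le\lceil j/2\rceil$. Choose generic integer matrices $A_1,A_2$, with $m$ and $j-m$ rows, so that $(A_1,A_2)$ is injective on the direction space of every simplex.

Lemma 2 gives a sup-norm non-contracting map $\psi:A_2X\to[0,T]^m$ with $T\asymp M^{\max\{1,j/m-1\}}$. Number the simplices of $MP$ from $1$ to $s$, and let $\iota(x)$ be the first one containing $x$. Define
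$$\varphi(x)=\psi(A_2x)+2T\iota(x)e_1+2T(s+1)A_1x.$$
This map is $CT$-Lipschitz because $X$ is 1-separated.

If $A_1x\ne A_1y$ or $\iota(x)\ne\iota(y)$, then $\|\varphi(x)-\varphi(y)\|\ge T\gtrsim\|x-y\|$. Otherwise $x,y$ lie in one simplex and $A_1(x-y)=0$, so
$$\|\varphi(x)-\varphi(y)\|\ge\|A_2(x-y)\|_\infty\gtrsim\|x-y\|.\qquad∎$$

### B. Proof of Theorem 2

We add up random projections at all scales, localized by the given embedding in $\mathbb R^a$. A union bound over the whole space would cost a power of $k$, so we use conditional expectations locally.

Let $D=\tau_a(X)$ and $\ell=\log k$. Choose $\pi:X\to\mathbb R^a$ with $d(x,y)\le\|\pi x-\pi y\|\le Dd(x,y)$. Fix an integer $n\ge12$. For $R\ge2$ to be chosen, put
$$\varepsilon=R^{-n},\qquad r_i=R^{-i}\operatorname{diam}X\quad(i\ge0).$$
A pair has *level* $i$ if $r_{i+1}<d(x,y)\le r_i$. All maps beyond the last nonempty level are taken to be zero. Constants depend only on $a,b,n$, and $\mathbb R^b$ carries the sup norm.

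*Step 1: a Lipschitz map.* Apply (F1) to the metric $\min\{d,r_i\}$. This gives a 1-Lipschitz map $\Phi_i:X\to\mathbb R^k$, bounded by $r_i$, that separates level-$i$ pairs by at least $r_i/(C\ell R)$.

Tile $\mathbb R^a$ by cubes of side $Dr_i$, and call those meeting $\pi(X)$ the level-$i$ cubes. For each such cube $Q$, take a $(Dr_i)^{-1}$-Lipschitz cutoff $0\le\chi_Q\le1$ that equals 1 on the concentric cube $3Q$ and vanishes outside $5Q$.

Let $G_Q$ be independent standard Gaussian $b\times k$ matrices. Condition each on expanding all vectors $\Phi_i(x)$ and $\Phi_i(x)-\Phi_i(y)$ by at most $C\sqrt\ell$, an event of probability at least $1/2$. Set
$$g_i(x)=\sum_{Q\text{ of level }i}\chi_Q(\pi x)\,G_Q\Phi_i(x).$$
At most $5^a$ terms are nonzero at any point. Hence $g_i$ is $L_0$-Lipschitz and bounded by $L_0r_i$, where $L_0=C\sqrt\ell$.

We next use the standard device of collapsing very small distances. Let $d_i$ be the largest pseudometric below $d$ that vanishes on pairs at distance at most $\varepsilon r_i/k$. A shortest chain has fewer than $k$ steps, so $d_i\ge d-\varepsilon r_i$. Define, coordinatewise,
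$$\tilde g_i(x)=\min_{z\in X}\big(g_i(z)+L_0d_i(x,z)\big),\qquad f=\sum_i\tilde g_i.$$
Then $\tilde g_i$ is $L_0$-Lipschitz for $d_i$, bounded by $L_0r_i$, and within $L_0\varepsilon r_i$ of $g_i$.

For a pair at distance $t$, levels with $r_i\ge kt/\varepsilon$ contribute nothing to the increment of $f$. Levels with $r_i<t$ contribute at most $4L_0t$ in total. At most $n+\log_2k+1$ levels remain. Thus $f$ is $L$-Lipschitz, where $L=C\ell^{3/2}\ge L_0$.

*Step 2: test pairs.* At level $i$, also tile $\mathbb R^a$ by cells of side $\varepsilon r_i$. For each ordered pair of cells containing the image of a level-$i$ pair, select one such pair as a *test pair*.

Assign a test pair $(x,y)$ to the level-$i$ cube $Q$ containing $\pi x$. Then $\pi y\in3Q$, so each cube receives at most $C(D/\varepsilon)^{2a}$ test pairs.

The map
$$f^{(i)}=\sum_{l<i}\tilde g_l+\sum_{i\le l<i+n}g_l$$
is within $4L\varepsilon r_i$ of $f$. Call a level-$i$ test pair *bad* if
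$$\|f^{(i)}(x)-f^{(i)}(y)\|\le(9+2\sqrt a)L\varepsilon r_i.$$
The endpoints of any level-$i$ pair are within $\sqrt a\,\varepsilon r_i$ of those of a test pair. So if no test pair is bad, $f$ separates every level-$i$ pair by $L\varepsilon r_i$, and $\tau_b(X)\le\sqrt b/\varepsilon$.

For a test pair assigned to $Q$, the increment of $f^{(i)}$ is $G_Q(\Phi_i(x)-\Phi_i(y))$ plus a term independent of $G_Q$. Given all other matrices, the pair is therefore bad with probability at most
$$p=(C\ell^{5/2}R\varepsilon)^b.$$

*Step 3: fixing the matrices.* Fix the matrices one at a time, in increasing order of level. Consider a level-$i$ test pair $e$ once all earlier levels are fixed. Whether it is bad depends only on the matrices of levels $i,\dots,i+n-1$ whose cutoffs are nonzero at an endpoint. There are at most $2\cdot5^an$ of these. Let $u(e)$ count those still unfixed.

Put $T=9^an+1$. From the start of level $i$ onward, track for every level-$i$ cube the quantity
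$$\Psi_Q=\sum_{e\text{ assigned to }Q}T^{u(e)}\Pr(e\text{ is bad}\mid\text{matrices fixed so far}).$$
Whatever the earlier choices were, its initial value is at most
$$C(D/\varepsilon)^{2a}p\le C_1\ell^{5b/2}D^{2a}\varepsilon^{\,b-2a-b/n}.\tag{3}$$
Choose $R$ so that the right side is $1/2$, enlarging $C_1$ to ensure $R\ge2$.

Fixing a level-$l$ matrix $G_{Q'}$ affects a tracked $\Psi_Q$ only if $Q$ has level in $(l-n,l]$ and $3Q$ meets $5Q'$. There are at most $9^an<T$ such cubes. For each, consider the part of $\Psi_Q$ involving $G_{Q'}$, with its current weights.

By Markov's inequality and a union bound, some value of $G_{Q'}$ multiplies none of these partial sums by more than $T$. The corresponding counts $u(e)$ then drop by one, so no $\Psi_Q$ increases. At the end, $\Psi_Q\le1/2$ is the number of bad pairs assigned to $Q$. Hence there are none.

By (3),
$$\tau_b(X)\lesssim\big(\ell^{5b/2}D^{2a}\big)^{1/(b-2a-b/n)}.$$
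Since $b>4a$ and $n\ge12$, we have $b-2a-b/n\ge5b/12$. The exponent of $\ell$ is thus at most 6. Taking $n$ large in terms of $\eta$ completes the proof. ∎

### C. Proof of Theorem 3(i)

We prove a more general statement.

**Proposition 1.** *Let $X$ be a finite subset of a separable geodesic space $Z$. Suppose a Borel measure $\mu$ on $Z$ satisfies*
$$r\le\mu(B(x,r))\le Dr\qquad(x\in X,\ r>0).$$
*Then $\tau_\infty(X)\le C\log(2D)$, with $C$ absolute.*

The *scale* of a pair $(x,y)$ is the number $r\in2^{\mathbb Z}$ with $r\le d(x,y)<2r$. For such a pair, write
$$v_-=\mu(B(x,r/32)),\qquad v_+=\mu(B(x,32r)),\qquad\beta=\log_2(v_+/v_-).$$
For each density threshold $\lambda$ we build two maps, one for large $\beta$ and one for bounded $\beta$. Each works at all scales simultaneously.

**Lemma 3** (Fast growth). *For every $\lambda>0$ there is a 4-Lipschitz map $F_\lambda$ from $X$ to Hilbert space that separates by at least $r/(400\beta)$ every pair of scale $r$ with $\beta\ge1$ and*
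$$768\,\beta\,v_-\le\lambda r\le v_+/64.\tag{4}$$

*Proof.* Call a ball $B(z,s)$ *dense* if $z\in X$, $s\in2^{\mathbb Z}$ and $\mu(B(z,s))\ge\lambda s$. Let $d_s$ be the largest pseudometric on $X$ below $d$ that vanishes on pairs in a common dense ball of radius at most $s$.

For each scale $r$ occurring in $X$, sample a sequence of independent centers from the normalized restriction of $\mu$ to the $r$-neighborhood of $X$. Choose $R$ uniformly in $[r/8,r/4]$, and assign each point of $X$ to the first center within distance $R$. The resulting clusters have diameter at most $r/2$.

Select each cluster independently with probability $1/2$. Let $A_r$ consist of the selected clusters and all $z\in X$ for which $B(z,64r)$ is not dense. Put
$$h_r(z)=\min\{r,\ d_{r/128}(z,A_r)\},\qquad F_\lambda=(h_r)_r\in\textstyle\bigoplus_rL^2.$$

*Upper bound.* Suppose $r\ge d(u,v)$ and $h_r(u)\ne h_r(v)$ with positive probability. Then $B(u,64r)$ or $B(v,64r)$ is dense, and it contains both points. Hence $h_{r'}(u)=h_{r'}(v)$ for all $r'\ge2^{13}r$.

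At most 13 scales $r\ge d(u,v)$ therefore contribute. The smaller scales contribute at most $\frac43d(u,v)^2$ to the squared norm. So $F_\lambda$ is 4-Lipschitz.

*Lower bound.* Let $(x,y)$ satisfy the hypotheses, and put $t=r/(64\beta)$ and $v(s)=\mu(B(x,s))$. The set $X\cap B(x,t)$ lies in one cluster if the first center in $B(x,R+t)$ belongs to $B(x,R-t)$. By Jensen's inequality, this has probability
$$\mathbb E\frac{v(R-t)}{v(R+t)}\ge2^{-\mathbb E[\log_2v(R+t)-\log_2v(R-t)]}\ge2^{-16t\beta/r}\ge\tfrac12.$$
By (4), $B(z,64r)$ is dense for every $z\in X\cap B(x,t)$. Also, $x$ and $y$ lie in different clusters. Thus, with probability at least $1/8$, the set $A_r$ contains $y$ and misses $B(x,t)$.

It remains to check that collapsing dense balls does not destroy this separation. The dense balls of radius at most $r/128$ that meet $B(x,t)$ lie in $B(x,r/32)$. Keep the largest at each center and apply Vitali's lemma. The selected radii sum to at most $v_-/\lambda\le t/12$.

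Consequently, there is a union $E$ of intervals, with $|E|\le t/2$, such that $d(x,\cdot)$ maps each of these balls into one of the intervals. The function
$$z\mapsto\big|[0,\min\{t,d(x,z)\}]\setminus E\big|$$
is 1-Lipschitz and constant on every dense ball of radius at most $r/128$. It is therefore 1-Lipschitz for $d_{r/128}$. It vanishes at $x$ and is at least $t/2$ outside $B(x,t)$.

Hence $h_r(x)-h_r(y)\ge t/2$ with probability at least $1/8$, which gives the claimed separation. ∎

**Lemma 4** (Slow growth). *For every $\lambda>0$ and integer $A\ge1$ there is a 1-Lipschitz map $G_\lambda$ from $X$ to Hilbert space that separates by at least $c(A)r$ every pair of scale $r$ with*
$$\lambda r\le v_-,\qquad v_+\le A\lambda r.\tag{5}$$

We will modify a random function from coarse scales to fine ones. To keep its slope from accumulating, we reserve some slope along paths that pass near a massive ball without visiting it. A nearly straight path can do this to each piece of mass at only one of our scales, so the reserve suffices.

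*Proof.* Set $H=32A$, $\kappa=1/(32H)$ and $\delta=\kappa/8$. Fix a power of two $\Lambda\ge1/\delta$. The scales occurring in $X$ are covered by $\log_2\Lambda$ progressions of the form $r_i=r_0\Lambda^i$, $1\le i\le n$. It suffices to treat one progression and take a normalized direct sum.

*Step 1: a decreasing sequence of metrics.* A *path* is a 1-Lipschitz map $\gamma$ from a compact interval to $Z$. It makes a *level-$l$ bypass at time $t$* if its domain contains $[t-8r_l,t+8r_l]$ and some $z\in X$ satisfies
$$\mu(B(z,r_l/32))\ge\lambda r_l,\qquad d(z,\gamma(t))\le3r_l,\qquad d\big(z,\gamma([t-8r_l,t+8r_l])\big)\ge r_l/4.$$
Let $n_i(\gamma,t)$ count the levels $1\le l\le i$ at which this happens. Define
$$\operatorname{cost}_i(\gamma)=\int\big(1-\kappa\min\{H,n_i(\gamma,t)\}\big)\,dt.$$
Let $\sigma_i(p,q)$ be the infimum of this cost over paths from $p$ to $q$. Concatenating paths preserves their bypasses, so the triangle inequality holds. Thus the $\sigma_i$ are metrics, and
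$$\tfrac{31}{32}d\le\sigma_i\le\sigma_{i-1}\le\sigma_0=d.$$

*Step 2: the key claim.* Let $f:Z\to\mathbb R$ be 1-Lipschitz for $\sigma_i$. Let $(x,y)$ have scale $r=r_i$ and satisfy (5), with $|f(x)-f(y)|\le\delta r$. We claim that there are no points $p,q$, both at distance at least $10r$ from $y$, such that
$$f(p)-f(y)\ge\sigma_{i-1}(p,y)-\delta r,\qquad f(y)-f(q)\ge\sigma_{i-1}(y,q)-\delta r.\tag{6}$$

Suppose there are. Concatenating nearly optimal paths gives a path $\gamma$ from $p$ to $q$, with $\gamma(0)=y$ and
$$\operatorname{cost}_{i-1}(\gamma)\le f(p)-f(q)+3\delta r.\tag{7}$$
Its domain contains $[-10r,10r]$.

Cut $\gamma$ at times $u<v$. This affects only times within $8r_{i-1}$ of a cut, so it raises the total cost by at most $r_{i-1}\le\delta r$. Applying the Lipschitz bound to the two outer pieces, we obtain
$$f(\gamma(u))-f(\gamma(v))\ge\tfrac{31}{32}(v-u)-4\delta r.\tag{8}$$

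First, $\gamma$ stays at distance at least $r/4$ from $x$. Indeed, $d(\gamma(t),x)<r/4$ would force $|t|\ge3r/4$. Then (8) would give
$$|f(x)-f(y)|\ge\tfrac{31}{32}\cdot\tfrac34r-4\delta r-\tfrac14r>\delta r.$$
So $x$ witnesses a level-$i$ bypass at every time in $[-r,r]$.

Next, put $J=[-2r,2r]$ and $w=1+(f\circ\gamma)'\ge0$ on $J$. By (8), $\int_Jw\le r/8+4\delta r\le r/4$. The maximal inequality at height $1/2$ gives a set $S\subset[-r,r]$, with $|S|\ge r$, such that
$$d(\gamma(t),\gamma(t'))\ge|f(\gamma(t))-f(\gamma(t'))|\ge\tfrac12|t-t'|\qquad(t\in S,\ t'\in J).\tag{9}$$

For $l<i$, let $S_l\subset S$ be the set of level-$l$ bypass times, and define
$$W_l=\{z\in Z:\ r_l/8\le d(z,\gamma(J))\le4r_l\}.$$
Let $z$ witness a bypass at $t\in S_l$. If $t'\in J$ and $|t'-t|>8r_l$, then (9) gives $d(z,\gamma(t'))\ge r_l$. Together with the definition of a bypass, this shows that $r_l/4\le d(z,\gamma(J))\le3r_l$. Hence
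$$B(z,r_l/32)\subset W_l\cap B(\gamma(t),4r_l).$$
Again by (9), the times $t\in S$ at which $\gamma(t)$ is within $4r_l$ of a given point have diameter at most $16r_l$. Fubini's theorem now gives
$$\lambda r_l|S_l|\le\int_{S_l}\mu\big(W_l\cap B(\gamma(t),4r_l)\big)\,dt\le16r_l\,\mu(W_l).$$

The sets $W_l$ are disjoint because $\Lambda>32$, and they lie in $B(x,32r)$. By (5),
$$\int_Sn_{i-1}(\gamma,t)\,dt=\sum_{l<i}|S_l|\le16Ar=Hr/2.$$
Thus $n_{i-1}<H$ on a subset of $S$ of measure at least $r/2$. There, the level-$i$ bypass lowers the integrand of the cost by $\kappa$. Using (7),
$$\sigma_i(p,q)\le\operatorname{cost}_{i-1}(\gamma)-\kappa r/2\le f(p)-f(q)-\delta r.$$
This contradicts the Lipschitz assumption and proves the claim.

*Step 3: the random function.* Start with $f_n=0$. Given $f_i$ that is 1-Lipschitz for $\sigma_i$, put $r=r_i$ and construct $f_{i-1}$ as follows.

Among the points $x\in X$ satisfying (5) at scale $r$, choose a maximal set with mutual distances greater than $r/16$. The balls of radius $r/32$ around the chosen points are disjoint. By (5), each chosen point has at most $A$ chosen points within distance $20r$, counting itself. Color the chosen points with $A$ colors so that points of equal color are more than $20r$ apart.

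Pick a color uniformly. Let $T$ consist of the points of $X$ within $r/16$ of a chosen point of that color. Define
$$f^+(z)=\max\Big\{f_i(z),\ \max_{p\in T}\big(f_i(p)+\delta r-\sigma_{i-1}(p,z)\big)\Big\},$$
$$f^-(z)=\min\Big\{f_i(z),\ \min_{q\in T}\big(f_i(q)-\delta r+\sigma_{i-1}(q,z)\big)\Big\}.$$
Both functions are 1-Lipschitz for $\sigma_{i-1}$ and lie within $\delta r$ of $f_i$. On $T$ they equal $f_i\pm\delta r$. Choose $f_{i-1}$ uniformly from $f_i,f^+,f^-$. The final function $f_0$ is 1-Lipschitz for $d$.

*Step 4: separation.* Let $(x,y)$ have scale $r=r_i$ and satisfy (5), and condition on $f_i$. We show that
$$|f_{i-1}(x)-f_{i-1}(y)|\ge\delta r/2\tag{10}$$
with probability at least $1/(3A)$. If $f_i$ already has this gap, the choice $f_{i-1}=f_i$ suffices.

Otherwise, suppose the random color is that of a chosen point within $r/16$ of $x$. Then $x\in T$. Every point of $T$ is either within $r/8$ of $x$ or at distance at least $10r$ from $y$.

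A point $p$ of the first kind cannot change the value at $y$, because
$$|f_i(p)-f_i(y)|+\delta r\le r/8+2\delta r<\tfrac{31}{32}\cdot\tfrac78r\le\sigma_{i-1}(p,y).$$
If both $f^+(y)$ and $f^-(y)$ differed from $f_i(y)$, points of the second kind would satisfy (6). Hence one of $f^\pm$ fixes the value at $y$ and moves the value at $x$ by $\delta r$. This gives (10) with the stated probability.

Later steps change the gap by at most $2\delta r/(\Lambda-1)\le\delta r/4$. The map $z\mapsto f_0(z)\in L^2$ therefore separates the pair by at least $\delta r/(4\sqrt{3A})$. ∎

*Proof of Proposition 1.* Take $A=2^{65}$. Form the direct sum of $F_\lambda$ and $G_\lambda$ over the powers of two $\lambda\in[1/32,D]$. Its Lipschitz constant is $O(\sqrt{\log(2D)})$.

Consider a pair of scale $r$. If $\beta<64$, the power of two with $\lambda r\le v_-<2\lambda r$ is in our range and satisfies (5). The pair is then separated by $cr$.

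If $\beta\ge64$, at least $\beta-\log_2(768\cdot64\beta)-1\ge\beta/2$ powers of two satisfy (4), and all of them lie in $[1,D]$. The pair is then separated by $cr/\sqrt\beta$.

Since $\beta\le\log_2(1024D)$, the distortion is $O(\log(2D))$. ∎

*Proof of Theorem 3(i).* Let $D=\tau_1(X)$, and choose $\pi:X\to\mathbb R$ with $d(x,y)\le|\pi x-\pi y|\le Dd(x,y)$. Place $X$ isometrically in $\ell_\infty^k$. Extend $\pi^{-1}$ to a 1-Lipschitz curve $g:\mathbb R\to\ell_\infty^k$, linear between consecutive points and constant outside their range.

The curve $\Gamma(t)=(g(t),t/D)$ in $Z=\ell_\infty^{k+1}$ satisfies
$$|t-t'|/D\le\|\Gamma(t)-\Gamma(t')\|\le|t-t'|,$$
and $\Gamma\circ\pi$ is an isometry. Apply Proposition 1 with $\mu$ equal to half the push-forward of Lebesgue measure under $\Gamma$. ∎

### D. Proof of Theorem 3(ii)

Start with a horizontal unit segment in the plane. In each round, replace every segment of horizontal length $h$ and slope $|S|<1$ by six children. Its two outer quarters remain. Its middle half becomes two branches, passing through the midpoint displaced vertically by $\pm h/(4n)$. The four inner children have slopes $S\pm1/n$, so all slopes stay in $[-1,1]$.

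Stop after a large number of rounds. Let $X$ be the vertex set of the resulting graph, with the path metric given by horizontal lengths. The drawing $\varphi:X\to\mathbb R^2$ is $\sqrt2$-Lipschitz.

*Upper bound.* Rescale a segment $e$ to lie over $[0,1]$. We claim that a descendant vertex at abscissa $s$ has vertical offset from $e$ at most $\min\{s,1-s\}/(2n)$ in absolute value. This follows by induction on the number of remaining rounds. By symmetry, the only case to check is $1/4\le s\le1/2$, where the offset is at most
$$\frac{s-1/4}{n}+\frac{1/2-s}{2n}=\frac{s}{2n}.$$

Let $\rho$ denote the distance of the abscissa from $\{1/4,3/4\}$. Applying the claim to the inner children shows that offsets are at least $\rho/(2n)$ on the upper branch and at most $-\rho/(2n)$ on the lower branch.

Given $x\ne y$, take a segment of the latest generation whose descendant graph contains both. Write $\Delta=\|\varphi(x)-\varphi(y)\|$. If a left-to-right path contains both points, then $d(x,y)\le\Delta$. Otherwise they lie on opposite branches, and
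$$d(x,y)\le2\rho(x)+\Delta,\qquad\rho(x)/(2n)\le\sqrt2\,\Delta.$$
Hence $\tau_2(X)\le\sqrt2(4\sqrt2n+1)\le10n$.

*Lower bound.* Let $F$ be a non-contracting $L$-Lipschitz map into Hilbert space. For a segment, let $V$ be the increment of $F$ divided by the horizontal length, so that $\|V\|\le L$. Descend through the construction at random, choosing each outer child with probability $1/4$ and each inner child with probability $1/8$. Both $V$ and $S$ are martingales.

The two new midpoints are at distance $h/2$. Thus the values of $V$ on opposite inner children differ by at least 2, and each step of $V$ has conditional variance at least $1/2$. Each step of $S$ has conditional variance $1/(2n^2)$. It follows that
$$L^2\ge\mathbb E\|V\|^2\ge n^2\,\mathbb ES^2.$$
The slope is a lazy random walk absorbed at $\pm1$. After enough rounds $\mathbb ES^2\ge1/4$, and so $L\ge n/2$. ∎

## Appendix

### A. Proof of Corollary 1

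For (i), take the sets $X_{b,M_b}$ for $b\in I$, with $M_b=\lceil ck^{\alpha_b}\rceil$. By the first condition in (2), they have at most $k$ points in total when $c$ is small and $k$ is large. Add singletons to reach $k$ points, and translate the $i$-th piece by $iHe_1$, where $H$ is a large integer.

For $m\in I$, embed each untranslated piece optimally and non-contractingly in $\mathbb R^m$, and translate its image by $iHe_1$. For large $H$, distances between pieces change by a factor of at most 2. So $\tau_m$ of the union is comparable to the largest $\tau_m$ of a piece. By Theorem 1 and (2), this is $\asymp k^{\alpha_m}$.

For (ii), the first condition follows from (F2). The second follows from $\tau_b\le\tau_a$ when $b\le4a$, and from Theorem 2 when $b>4a$. ∎

### B. Proof of Corollary 2

(i) Put $n=\lceil(2N)^{1/m}\rceil$, and give $\{1,\dots,n\}^m$ the metric $\min\{\|x-y\|,n/\tau\}$. The identity map has distortion at most $\sqrt m\,\tau$. At least half of the uniform measure lies outside any sample and must move a distance of at least 1. Thus $\mathcal E_N\ge\tau/(2n)$.

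(ii) The first bound is (F4). For $m\le2j$, Theorem 1 gives
$$\tau_m^m\gtrsim M^{\max\{m,j-m\}}\ge M^{j/2}\ge N.$$
Since $\varrho_m(N)\ge N^{-1/m}$, these dimensions contribute terms $\gtrsim1$ to (1). Every larger dimension contributes at least $\frac13N^{-1/(2j+1)}$, and $m=2j+1$ attains this order.

(iii) Apply Corollary 1(i) with $I=\{1,\dots,2m_0\}$ and $\alpha_q=q^{-2}$, which satisfy (2). At $N=\lceil k^{2/m}\rceil$, a dimension $2\le q\le2m_0$ contributes
$$k^{(1/q-1/m)^2-1/m^2+o(1)}.$$
Dimension 1 contributes a positive power of $k$. Dimensions above $2m_0$ contribute $\gtrsim k^{-2/(m(2m_0+1))}$. The smallest exponent is $-1/m^2$, attained only at $q=m$. ∎

### C. Proof of Corollary 3

Make each edge a unit interval and attach an infinite ray at one vertex. The degrees of $G$ are at most $D$, so length measure satisfies $r\le\mu(B(x,r))\le2D^2r$ for every vertex $x$ and every $r>0$. Proposition 1 gives the upper bound. Expanders on $D$ vertices show that it is sharp. ∎

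## References

[1] A. Kratsios, A. M. Neuman, G. Pammer, "Tighter learning guarantees on digital computers via concentration of measure on finite spaces," arXiv:2402.05576.

[2] J. Matoušek, "Bi-Lipschitz embeddings into low-dimensional Euclidean spaces," *Comment. Math. Univ. Carolin.* 31, 1990.

[3] J. Matoušek, A. Sidiropoulos, "Inapproximability for metric embeddings into $\mathbb R^d$," *Trans. Amer. Math. Soc.* 362, 2010.

[4] A. Naor, O. Neiman, "Assouad's theorem with dimension independent of the snowflaking," *Rev. Mat. Iberoam.* 28, 2012.

[5] R. Krauthgamer, J. R. Lee, M. Mendel, A. Naor, "Measured descent: a new embedding method for finite metrics," *Geom. Funct. Anal.* 15, 2005.

[6] Y. Bartal, D. E. Carroll, A. Meyerson, O. Neiman, "Bandwidth and low dimensional embedding," *APPROX*, 2011.

[7] D. Chakarov, S. Mahabadi, Y. Makarychev, A. Vakilian, "Bourgain's theorem for a union of Euclidean metric spaces," arXiv:2611.08546.

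[8] G. Calinescu, H. Karloff, Y. Rabani, "Approximation algorithms for the 0-extension problem," *SIAM J. Comput.* 34, 2005.

[9] M. Mendel, A. Naor, "Ramsey partitions and proximity data structures," *J. Eur. Math. Soc.* 9, 2007.

[10] T. Laakso, "Plane with $A_\infty$-weighted metric not bilipschitz embeddable to $\mathbb R^n$," *Bull. London Math. Soc.* 34, 2002.

[11] A. Gupta, R. Krauthgamer, J. R. Lee, "Bounded geometries, fractals, and low-distortion embeddings," *FOCS*, 2003.

[12] J. Bourgain, "On Lipschitz embedding of finite metric spaces in Hilbert space," *Israel J. Math.* 52, 1985.

[13] N. Linial, E. London, Y. Rabinovich, "The geometry of graphs and some of its algorithmic applications," *Combinatorica* 15, 1995.

[14] J. Matoušek, *Using the Borsuk–Ulam Theorem*, Springer, 2003.

[15] E. Boissard, T. Le Gouic, "On the mean speed of convergence of empirical and occupation measures in Wasserstein distance," *Ann. Inst. H. Poincaré Probab. Statist.* 50, 2014.

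[16] W. B. Johnson, J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.* 26, 1984.
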